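\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}

\title{A direct proof of posterior impropriety for Student-$t$ regression under the Jeffreys-rule prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Student-$t$ errors are a common way of protecting a linear regression against outliers. For a family of improper priors that contains the Jeffreys-rule prior, \cite{vs2013} showed that the posterior can only exist if small values of the degrees of freedom are excluded. This note derives their theorem from a single change of variables in the likelihood. The proof needs no mixing variables and no auxiliary lemma, and it applies to every sample.
\end{abstract}

\section{Introduction} \label{SectionIntroduction}

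A few outlying observations can dominate a regression with normal errors, and Student-$t$ errors are often used to limit their influence. A Bayesian analysis then calls for a prior on the degrees of freedom $\nu$. \cite{fonseca2008} derived two objective choices, the Jeffreys-rule prior and the independence Jeffreys prior. \cite{vs2013} found a necessary condition for posterior propriety that the first of these violates, and a correction followed in \cite{fonseca2014}. Related propriety questions are studied by \cite{vs2015} for survival models and by \cite{he2021} for reference priors.

The only proof of this condition that we have seen is the one in \cite{vs2013}. It writes the errors as scale mixtures of normals, which adds $n$ latent variables, and integrates out the regression and scale parameters. A determinant and a weighted residual sum of squares are then bounded in terms of the ordered latent variables, by adapting Lemma 1 of \cite{fs1999}. Finally, the smallest latent variables are integrated out one at a time, using bounds for the incomplete gamma function.

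This note replaces all of those steps by one substitution: the regression coefficients are centred at an exact fit of as many observations as there are coefficients, and are measured in units of the scale $\sigma$. The ingredients have precedents. \cite{fs1999} identified exact fits with $\sigma\to0$ as the cause of an unbounded likelihood, and of improper posteriors for exceptional samples. Up to a linear map, our substitution is the passage to standardized residuals that \cite{gagnon2020} use to bound a marginal likelihood from above. The factor $\sigma^\nu$ contributed by an observation far from the fit is central to the robustness results of \cite{gagnon2023}. What is added here is that these ideas, put together, give the whole theorem in a few lines.

Section \ref{SectionModel} fixes the model and the priors. Section \ref{SectionPropriety} contains the theorem, its proof and some consequences, and Section \ref{SectionConclusion} offers final comments.

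\section{Student-$t$ regression model and Jeffreys priors} \label{SectionModel}

Consider the model
\begin{equation} \label{eqModel}
Y_i=x_i'\beta+\sigma\epsilon_i, \qquad i=1,\ldots,n,
\end{equation}
with known covariates $x_i\in\mathbb{R}^p$, coefficients $\beta\in\mathbb{R}^p$, scale $\sigma>0$ and independent standard Student-$t$ errors with $\nu>0$ degrees of freedom. The density of $Y_i$ can be written as
\begin{equation} \label{eqDensity}
f(y_i|\beta,\sigma^2,\nu)=k_\nu\,\sigma^{\nu}\left[\nu\sigma^2+(y_i-x_i'\beta)^2\right]^{-\frac{\nu+1}{2}},
\qquad
k_\nu=\frac{\nu^{\nu/2}\,\Gamma\left(\frac{\nu+1}{2}\right)}{\Gamma\left(\frac12\right)\Gamma\left(\frac{\nu}{2}\right)}.
\end{equation}
We take the prior to be
\begin{equation} \label{eqPrior}
(\sigma^2)^{-a}\,d\beta\,d\sigma^2\,\Pi(d\nu),
\end{equation}
where $a\in\mathbb{R}$ and $\Pi$ is any $\sigma$-finite measure on $(0,\infty)$. The setting of \cite{vs2013} is $\Pi(d\nu)=\pi(\nu)\,d\nu$. It covers both priors of \cite{fonseca2008}. The independence Jeffreys prior has $a=1$ and
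\[
\pi(\nu)\propto\left\{\frac{\nu}{\nu+3}\left[\Psi'\left(\frac{\nu}{2}\right)-\Psi'\left(\frac{\nu+1}{2}\right)-\frac{2(\nu+3)}{\nu(\nu+1)^2}\right]\right\}^{1/2},
\]
with $\Psi'$ the trigamma function. The Jeffreys-rule prior has $a=1+p/2$, and its $\pi(\nu)$ carries the further factor $\{(\nu+1)/(\nu+3)\}^{p/2}$. In both cases $\pi(\nu)$ is continuous and positive on $(0,\infty)$.

\section{Posterior propriety} \label{SectionPropriety}

Given a sample $y=(y_1,\ldots,y_n)'$, the posterior is proper only if the marginal likelihood
\begin{equation} \label{eqMarginal}
f_Y(y)=\int_0^\infty\!\int_0^\infty\!\int_{\mathbb{R}^p}(\sigma^2)^{-a}\prod_{i=1}^n f(y_i|\beta,\sigma^2,\nu)\,d\beta\,d\sigma^2\,\Pi(d\nu)
\end{equation}
is finite. The next result is Theorem 1 of \cite{vs2013}, stated for an arbitrary $\Pi$ and an arbitrary sample.

\begin{theorem} \label{theoMain}
Suppose that $n>p$ and that $X=(x_1,\ldots,x_n)'$ has rank $p$, and put $\nu_0=\frac{2a-2}{n-p}$. Let $y\in\mathbb{R}^n$. If model (\ref{eqModel}) and prior (\ref{eqPrior}) yield a proper posterior given $y$, then $\Pi$ gives no mass to $(0,\nu_0]$.
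\end{theorem}

\begin{proof}
Relabel the observations so that $x_1,\ldots,x_p$ are linearly independent, and let $b$ solve $x_i'b=y_i$ for $i\le p$. Substitute $\beta=b+\sigma u$, so that $d\beta\,d\sigma^2=2\sigma^{p+1}\,du\,d\sigma$. The density (\ref{eqDensity}) becomes $\sigma^{-1}k_\nu q_i^{-(\nu+1)/2}$ for $i\le p$ and $\sigma^{\nu}k_\nu q_i^{-(\nu+1)/2}$ for $i>p$, where
\[
q_i=\begin{cases}
\nu+(x_i'u)^2, & i\le p,\\
\nu\sigma^2+(y_i-x_i'b-\sigma x_i'u)^2, & i>p.
\end{cases}
\]
Collecting the powers of $\sigma$ in (\ref{eqMarginal}) and using Tonelli's theorem,
\begin{equation} \label{eqKey}
f_Y(y)=\int_0^\infty\!\int_{\mathbb{R}^p}2k_\nu^n\left\{\int_0^\infty\sigma^{\nu(n-p)+1-2a}\prod_{i=1}^n q_i^{-\frac{\nu+1}{2}}\,d\sigma\right\}du\,\Pi(d\nu).
\end{equation}
Fix $u$ and $\nu$. Each $q_i$ is positive and bounded on $0<\sigma\le1$, so the product is bounded away from zero there. If $\nu\le\nu_0$, the exponent of $\sigma$ is at most $-1$, and the integral in braces is infinite for every $u$. Hence $f_Y(y)=\infty$ whenever $\Pi$ gives positive mass to $(0,\nu_0]$.
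\end{proof}

When $\Pi$ has a density, the conclusion is the original one, that $\pi(\nu)=0$ on $(0,\nu_0]$. For a general density this can only be meant almost everywhere, since changing $\pi$ on a null set does not change the posterior. For a continuous density it holds at every point of the interval, including $\nu_0$. The Jeffreys-rule prior has $\nu_0=p/(n-p)>0$ and a positive $\pi(\nu)$, so its posterior is improper for every sample.

Two further facts can be read from the same calculation. First, restricting the Jeffreys-rule prior to $\nu>\nu_0$ does not repair it. Let $a>1$. On the set where $0<\sigma\le1$, $\|u\|\le1$ and $\nu_0\le\nu\le\nu_0+1$, the $q_i$ are uniformly bounded and $k_\nu$ is bounded away from zero. The exponent of $\sigma$ in (\ref{eqKey}) equals $(n-p)(\nu-\nu_0)-1$, so integrating over $\sigma$ and $u$ gives, for some $C>0$,
\[
f_Y(y)\ge C\int_{(\nu_0,\nu_0+1]}\frac{\Pi(d\nu)}{\nu-\nu_0}.
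\]
This is infinite if $\pi(\nu)$ has a positive limit as $\nu$ decreases to $\nu_0$.

Second, suppose that some $b$ fits $s$ observations exactly, where $p<s<n$. List these first and split the factors at $s$ instead of $p$. The exponent in (\ref{eqKey}) becomes $\nu(n-s)-(s-p)+1-2a$, so propriety requires that $\Pi$ give no mass to $\left(0,\frac{2a-2+s-p}{n-s}\right]$. For $a=1$ this is the difficulty with exceptional samples discovered by \cite{fs1999}. It is consistent with their Theorem 1, by which the posterior is proper for Lebesgue-almost every $y$ when $a=1$, $\Pi$ is a probability measure and $X$ has rank $p<n$. That result, which covers the independence Jeffreys prior, is not used above.

\section{Concluding remarks} \label{SectionConclusion}

The threshold of \cite{vs2013} comes from counting powers of $\sigma$ near an exact fit. The $p$ fitted observations contribute $\sigma^{-p}$, which cancels the volume $\sigma^p$ of the nearby coefficients. Each of the other $n-p$ observations contributes at least a multiple of $\sigma^\nu$, and the prior contributes $\sigma^{1-2a}\,d\sigma$. The resulting power fails to be integrable at zero precisely when $\nu(n-p)\le2a-2$. A design of full rank always admits such a fit, which explains why no data set can make the Jeffreys-rule posterior proper.

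\end{document}
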